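# A Junction Tree Architecture with Near-Optimal Time and Space on Every Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Junction tree architectures compute marginals by passing messages, and they are often limited by the space needed to hold those messages. Conditioning on variables saves space at the cost of time. This paper determines, for every factorisation, how much time must be paid. We first describe an architecture, NEST, that interleaves conditioning with message passing. We then compare it with all sum-product computations of the partition function, including those that subtract and divide in order to undo earlier operations. If any such computation takes time $T$ and space $S$ then, for every fixed $\varepsilon>0$, NEST needs only time $T^{1+\varepsilon}$ and space $S^{1+1/\varepsilon}$, up to factors polynomial in the numbers of variables and factors. The whole tradeoff is hence governed by one graph parameter, the $k$-treedepth. For variables with large domains both exponents improve to $1+o(1)$. For boolean variables we show that this improvement is impossible.

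## 1 Introduction

The Shafer-Shenoy [2] and Hugin [3] architectures compute the marginals of a factored distribution by passing messages on a junction tree. Pasteris [1] gave two further architectures, ARCH-1 and ARCH-2, which essentially match or improve on the speed of Hugin propagation while storing little more than the factors and messages. This leaves the question of how good an architecture can be, particularly when the messages themselves do not fit in memory.

Many ways of trading time for space are known. They include recursive conditioning with caches [4], hybrids of clustering and conditioning [5], partial conditioning on tree decompositions [6], loop fusion with tiling and recomputation [7], and the slicing of tensor networks [8]. Deeds, Merkl, Pichler and Suciu [9] give a hierarchy of successively better methods for sum-product queries, and point out that no known space lower bound applies to them.

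The closest lower bounds concern monotone computations on a fixed graph with growing domains. Komarath, Pandey and Rahul [11] show that treewidth determines circuit size, with no limit on space, and that treedepth determines formula size. Komarath and Narayanan [13] characterise branching programs of constant width (see also [12]). For resolution proofs, Beame, Beck and Impagliazzo [14] prove time-space tradeoffs on particular formulas.

In this paper we prove a lower bound for every factorisation and every amount of space, and show that one architecture nearly meets it. The ingredients of that architecture come from [4]–[8]; what is new is its optimality. The graph is not fixed, the variables may be boolean, and the competing computation may use a different decomposition for each labelling. It may also use subtraction and division to cancel earlier operations, as ARCH-2 does. This is a real extension, since we show that ARCH-2 can be polynomially faster than every monotone computation.

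Our proofs use the parse trees of Jerrum and Snir [10], read as tree decompositions as in [11], and the recursive division of time into epochs from [14]. The greedy step in Section 6 resembles density restoration [16], and Section 7 uses a pointwise form of the entropy argument behind Shearer's lemma [17].

We count arithmetic operations and stored numbers. The factors are dense, read-only tables, and we do not count the time needed to find a decomposition. The lower bounds are unconditional for the programs of Section 2.4. They do not cover arbitrary algebraic methods such as fast matrix multiplication.

Section 2 gives the definitions and Section 3 states the results. Section 4 describes and analyses NEST. Section 5 extracts junction trees from an arbitrary program. Sections 6 and 7 prove the lower bounds for boolean variables and for large domains. Section 8 proves two separations.

---

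## 2 Preliminaries

### 2.1 Basic Notation

Logarithms have base 2, and $H$ is the binary entropy function. A *labelling* of a set is a map from it into $\{0,1\}$. A *partial labelling* is a pair $(B,a)$, where $a$ is a labelling of $B$. A labelling $x$ *agrees* with $(B,a)$ if $x|_B=a$. A table indexed by labellings of $B$ is evaluated at a labelling of a superset of $B$ by restriction.

### 2.2 Factorisations

Let $V$ be a set of $n$ boolean variables. A *factorisation* $\mathcal F$ consists of $m\ge2$ *factors*. Each factor $\Lambda$ is a table indexed by the labellings of a non-empty *scope* $\sigma(\Lambda)\subseteq V$, and the scopes cover $V$. We treat the entries as distinct indeterminates. For $A\subseteq\mathcal F$ and a labelling $x$ of $V$ define
$$A[x]:=\prod_{\Lambda\in A}\Lambda(x),\qquad Z:=\sum_x\mathcal F[x].$$
We call $Z$ the *partition function*. It is the sum of the two entries of the unnormalised marginal of any variable, so lower bounds for $Z$ apply to these marginals too.

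The *boundary* $\partial A$ is the set of variables lying both in the scope of a factor in $A$ and in the scope of a factor outside $A$. The *graph* of $\mathcal F$ joins two variables when they share a scope.

### 2.3 Junction Trees

A *junction tree* for $\mathcal F$ is a tree whose vertices are subsets of $V$, with repetitions allowed, such that:

- every scope is contained in some vertex;
- the vertices containing any given variable form a subtree.

These are the tree decompositions of the graph of $\mathcal F$, so every clique of that graph lies in a vertex. The *separator* of an edge $\{C,C'\}$ is $C\cap C'$.

### 2.4 Programs

**Definition 1. Program.** A *program* of *time* $T$ is a sequence of instructions $1,\dots,T$. Instruction $i$ has a rational function $v_i$ as its value, and is of one of three kinds:

- a *load*, where $v_i$ is an entry of a factor or a positive constant;
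- *additive*, where $v_i=\alpha v_j+\beta v_k$ for real constants $\alpha,\beta$;
- *multiplicative*, where $v_i=v_jv_k$ or $v_i=v_j/v_k$.

Here $j,k<i$ are the *operands* of $i$. Instruction $j$ is *live* at time $\tau$ if $j\le\tau$ and $j$ is an operand of an instruction after $\tau$. The *space* $S$ is the largest number of instructions live at one time. The program is *monotone* if it has no division and all $\alpha,\beta$ are positive.

To say that subtraction and division only undo earlier operations, introduce a formal symbol $[g]$ for each rational function $g$. Define formal linear combinations of symbols by
$$E^+(i):=\begin{cases}\alpha E^+(j)+\beta E^+(k)&i\text{ additive}\\ [v_i]&\text{otherwise,}\end{cases}\qquad E^\times(i):=\begin{cases}E^\times(j)\pm E^\times(k)&i\text{ multiplicative}\\ [v_i]&\text{otherwise,}\end{cases}$$
where the minus sign is used for a division. The *expansion* of $i$ is $E^+(i)$ if $i$ is additive, and $E^\times(i)$ if $i$ is multiplicative.

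**Definition 2. Cancellative program.** An instruction is *exposed* if it is a load, the last instruction, or an operand of an instruction of a different kind. A program is *cancellative* if the expansion of every exposed additive or multiplicative instruction is non-zero and has no negative coefficient.

By induction, the value of an exposed instruction is then a non-zero polynomial with non-negative coefficients. We say that the program *computes* $\mathcal F$ if the monomials of $v_T$ are exactly the monomials $\mathcal F[x]$, with any positive coefficients.

---

Monotone programs are cancellative. They include the inward phases of Shafer-Shenoy, Hugin and ARCH-1 followed by summation at the root, once additions to 0 and divisions by 1 are omitted.

The corresponding part of ARCH-2 is also cancellative. At each vertex it first obtains the product of its input potentials by multiplications and divisions, through p-duals. It then obtains marginals by additions and subtractions, through m-duals. The identities in [1] that justify each stage hold in every abelian group, so they hold for the formal expansions.

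Our notion of computing $\mathcal F$ also covers approximation. Suppose $v_T$ is within any fixed factor of $Z$ on all positive inputs. Setting the entries to $e^{\lambda\theta}$, for an arbitrary real vector $\theta$, and letting $\lambda\to\infty$ shows that $v_T$ and $Z$ have the same Newton polytope. This is a 0/1 polytope, whose only integer points are its vertices, so they have the same monomials. By the same scaling, a $(\max,+)$ program for the weight of a best labelling becomes a monotone program computing $\mathcal F$ when we replace $\max$ by $+$, $+$ by $\times$, and constants by 1.

---

## 3 The Time-Space Tradeoff

**Definition 3. Plan.** For an integer $s\ge0$, an *$s$-plan* is a junction tree together with a list $L_C$ of distinct variables for each vertex $C$, such that:

1. $L_C$ contains every variable of $C$, and possibly others;
2. for each edge $\{C,C'\}$, at most $s$ variables of $C\cap C'$ lie outside the longest common prefix of $L_C$ and $L_{C'}$.

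Its *depth* is the length of its longest list. We write $D_s$ for the least depth of an $s$-plan for $\mathcal F$.

The list $L_C$ gives the nested loops in which $C$ is processed. Neighbours share the loops of their common prefix, so their message needs no index for those variables.

**Theorem 4.** *Given an $s$-plan of depth $D$ with $N$ vertices, NEST is a monotone program with output $Z$, time $O((N+m)2^D)$ and space $O(N2^s)$. There is an $s$-plan of depth $D_s$ with $N\le n$.*

Our main result is the converse. For a program of time $T$ and space $S$ we always write
$$h:=\lceil\log T\rceil,\qquad \rho:=\log\big((m+1)Sh\big).$$

**Theorem 5.** *If a cancellative program computes $\mathcal F$, then for every integer $s$ with $s+1>\rho$,*
$$D_s\le\frac{s+1}{s+1-\rho}\,(h+2).$$
*In particular, for every $\varepsilon>0$, taking $s=\lfloor(1+1/\varepsilon)\rho\rfloor$ gives a plan on which NEST has*
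$$\text{time }O\big((n+m)(8T)^{1+\varepsilon}\big)\quad\text{and space }O\big(n\,((m+1)Sh)^{1+1/\varepsilon}\big).$$

We may assume $h\le n$ here, since the plan with a single vertex has depth $n$. Taking $\varepsilon=1$ thus shows that, up to polynomial factors in $n+m$, NEST is at most quadratically worse than any cancellative program in time and space simultaneously.

A variable with $2^b$ values is a group of $b$ boolean variables that always occur together. Large groups make the loss disappear.

**Theorem 6.** *Suppose $V$ is partitioned into $d$ groups, each of size at least $b$, and every scope is a union of groups. Suppose a cancellative program computes $\mathcal F$ and $\varepsilon:=\log(2d(h+1))/b<1$. Then*
$$D_s\le\frac{h+\log m+7}{1-\varepsilon}\qquad\text{for}\qquad s=\left\lfloor\frac{\rho+\log(8m)}{1-\varepsilon}\right\rfloor.$$

For $d$ variables with $q=2^b$ values each, and $h\le n=db$, we have $\varepsilon=O(\log(db)/b)$. So if $q$ grows faster than every power of $d$, NEST has time $T^{1+o(1)}$ and space $S^{1+o(1)}$, up to polynomial factors in $n+m$.

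For boolean variables, however, the exponent of $S$ in Theorem 5 must tend to infinity as $\varepsilon\to0$.

**Theorem 7.** *For every $c\ge1$ there are $\varepsilon>0$ and an infinite family of factorisations, with scopes of bounded size, having the following property. There are numbers $S\le T$, superpolynomial in $n+m$, such that a monotone program outputs $Z$ in time at most $T$ and space at most $S$, but $2^{D_s}\ge T^{1+\varepsilon}$ whenever $2^s\le S^c$.*

Finally, cancellation does help when there are very many factors.

**Theorem 8.** *For infinitely many $n$ there is a factorisation on which ARCH-2 takes time $O(n2^n)$, while every monotone program computing it takes time $\Omega(2^{1.05n})$.*

---

## 4 NEST

### 4.1 The Architecture

Root the junction tree of an $s$-plan, and assign each factor to a vertex containing its scope. For a vertex $C$ with parent $C'$, let $P_C$ be the longest common prefix of $L_C$ and $L_{C'}$. We store a table $M_C$ indexed by the labellings of $(C\cap C')\setminus P_C$. The root has a table with one entry, initially zero.

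In the following function $\mathcal K$ is a subtree whose lists share their first $\ell$ variables, and $y$ is a labelling of those variables. NEST calls it on the whole tree with $\ell=0$.

**Algorithm 9.** $\mathbf{nest}(\mathcal K,\ell,y)$:

1. If $\mathcal K$ contains a vertex $C$ and its parent with $|P_C|=\ell$, cut that edge. Let $\mathcal K_1$ be the piece containing $C$ and $\mathcal K_2$ the other. Set $M_C\leftarrow0$, call $\mathbf{nest}(\mathcal K_1,\ell,y)$, and then call $\mathbf{nest}(\mathcal K_2,\ell,y)$.
2. Otherwise, if $\mathcal K$ is a single vertex $C$ and $|L_C|=\ell$, evaluate at $y$ the factors assigned to $C$ and the tables of its children. Add their product to $M_C(y)$.
3. Otherwise all lists of $\mathcal K$ have the same $(\ell+1)$-th variable $v$. Call $\mathbf{nest}(\mathcal K,\ell+1,y\cup\{v\mapsto0\})$. If $v$ lies in a vertex of $\mathcal K$, also call $\mathbf{nest}(\mathcal K,\ell+1,y\cup\{v\mapsto1\})$.

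### 4.2 Correctness and Complexity

*Proof of Theorem 4.* Let $V(\mathcal K)$ be the union of the vertices of $\mathcal K$, and let $K$ be its top vertex. Let $\Gamma_{\mathcal K}$ be the product of the factors assigned to $\mathcal K$ and the tables entering $\mathcal K$ from below. We claim that the call changes only tables of $\mathcal K$, and adds $\Gamma_{\mathcal K}(w)$ to $M_K(w)$ once for every labelling $w$ of $V(\mathcal K)$ compatible with $y$.

This is immediate in step 2 and follows by induction in step 3. In step 1, the first call leaves in $M_C$ the marginal of $\Gamma_{\mathcal K_1}$ onto the separator, with $y$ held fixed. The separator equals $V(\mathcal K_1)\cap V(\mathcal K_2)$, so the claim for the second call and the distributive law give the claim for $\mathcal K$. The root's table therefore ends with the value $Z$.

Step 2 is performed at $C$ at most once for each labelling of $L_C$. Its cost is linear in the number of factors and children of $C$. Zeroing needs no instructions, as the first addition to an entry is just a write. The time is hence $O((N+m)2^D)$. Each table has at most $2^s$ entries, which gives the space bound.

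Now suppose a vertex $C$ is contained in a neighbour $C'$. Delete $C$ and join each of its other neighbours $C''$ to $C'$. The new separator lies in both $C''\cap C$ and $C\cap C'$. The new common prefix contains the shorter of the two old ones. We therefore still have an $s$-plan. When no such deletion is possible, every vertex is the top vertex containing some variable, so $N\le n$. ∎

If we root the tree at a vertex containing $v$ and index the root's table by $v$, the same proof gives the marginal of $v$. All marginals thus cost a further factor of at most $n$ in time.

### 4.3 The Depth of a Graph

Rambaud [15] defines the *$k$-treedepth* $\mathrm{td}_k$ as the largest graph parameter such that:

1. $\mathrm{td}_k(\emptyset)=0$;
2. $\mathrm{td}_k(G)\le1+\mathrm{td}_k(G-v)$ for every vertex $v$;
3. $\mathrm{td}_k(G)\le\max\{\mathrm{td}_k(G_1),\mathrm{td}_k(G_2)\}$ whenever $G$ is obtained by gluing $G_1$ and $G_2$ along a clique of fewer than $k$ vertices and possibly deleting edges of that clique.

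It equals treedepth for $k=1$, and treewidth plus one for large $k$.

**Theorem 10.** *If $G$ is the graph of $\mathcal F$ then $D_s=\mathrm{td}_{s+1}(G)$.*

*Proof.* As a graph parameter, $D_s$ satisfies the three conditions. For the second, add $v$ to every vertex and to the front of every list. For the third, join the two trees at vertices containing the clique. Hence $D_s\le\mathrm{td}_{s+1}$.

Conversely, take an $s$-plan of depth $D$ and a call $\mathbf{nest}(\mathcal K,\ell,y)$. Consider any graph on the variables of $V(\mathcal K)$ not labelled by $y$, each of whose edges lies within a vertex of $\mathcal K$. By induction its $(s+1)$-treedepth is at most $D-\ell$: steps 1, 2 and 3 use conditions 3, 1 and 2 respectively. The initial call gives $\mathrm{td}_{s+1}(G)\le D$. ∎

---

## 5 From Programs to Junction Trees

In Sections 5 to 7 we fix a cancellative program computing $\mathcal F$.

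### 5.1 Signatures

Let $i$ be an exposed instruction that is not a load. Every symbol $[g]$ with non-zero coefficient in its expansion is the value of an earlier exposed instruction of a different kind. We call the *latest* such instruction with value $g$ a *part* of $i$. Thus $v_i$ is a positive linear combination, or a product of positive powers, of the values of its parts.

The *useful* instructions are $T$ and, recursively, the parts of useful instructions.

**Lemma 11.** *Each useful instruction $i$ has a set $A_i\subseteq\mathcal F$ and a labelling $a_i$ of $\partial A_i$ such that every monomial of $v_i$ is $A_i[x]$ for some $x$ agreeing with $(\partial A_i,a_i)$.*

*Proof.* There is a monomial $\nu_i$ such that $\nu_i\mu$ is a monomial of $v_T$ for every monomial $\mu$ of $v_i$. Indeed, take $\nu_T=1$. For a part $j$ of an additive $i$, take $\nu_j=\nu_i$. For a part $j$ of a multiplicative $i$, multiply $\nu_i$ by a monomial of $v_i/v_j$. No monomials cancel, as all coefficients are non-negative.

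Hence $\nu_i=(\mathcal F\setminus A_i)[x^0]$ for some $A_i$ and $x^0$. If $\nu_i\mu=\mathcal F[x]$ then $\mu=A_i[x]$, and $x$ equals $x^0$ on the scope of every factor outside $A_i$. Take $a_i:=x^0|_{\partial A_i}$. ∎

We call $(A_i,a_i)$ the *signature* of $i$. It is determined by any one monomial of $v_i$, which has two consequences:

- All parts of a useful additive instruction share its signature.
- The non-constant parts $j$ of a useful multiplicative instruction $i$ have exponent one, and their sets $A_j$ partition $A_i$. There are hence at most $m$ of them.

---

A signature *crosses* time $\tau$ if it belongs to a non-constant part $j\le\tau$ of a useful instruction $i>\tau$. Such a part need not be live at $\tau$, as it may be recovered later by cancellation. The next lemma handles this with a rank argument.

**Lemma 12.** *At most $(m+1)S$ signatures cross any time $\tau$.*

*Proof.* Fix one kind, additive or multiplicative, and let $E$ be $E^+$ or $E^\times$ accordingly. Let $W$ be the span of the vectors $E(l)$ with $l$ live at $\tau$, so $\dim W\le S$. By induction, each instruction $i>\tau$ of this kind satisfies
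$$E(i)=w_i+w_i',\tag{1}$$
where $w_i\in W$, and $w'_i$ is a combination of symbols $[v_l]$ with $\tau<l<i$ and $l$ exposed and of a different kind.

Scan the useful instructions $i>\tau$ of this kind in order. *Select* $i$ if it has a part $j\le\tau$ whose value $g$ is not the value of a part of any previously selected instruction.

Suppose $i$ is selected because of $g$. As parts are chosen latest, no exposed instruction of a different kind strictly between $\tau$ and $i$ has value $g$. By (1), the coefficient of $[g]$ in $w_{i'}$ equals its coefficient in $E(i')$ for every selected $i'\le i$. This coefficient is positive for $i'=i$ and zero for $i'<i$. The vectors $w_i$ of the selected instructions are therefore linearly independent, so at most $S$ instructions of each kind are selected.

Every crossing signature is the signature of a non-constant part of a selected instruction. A selected additive instruction supplies at most one such signature, and a selected multiplicative instruction at most $m$. ∎

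### 5.2 The Junction Tree of a Labelling

**Lemma 13.** *We can give each instruction $i$ a partial labelling $(C_i,c_i)$ with the following property. For every labelling $x$ of $V$ there is a tree $\mathcal J_x$ on fewer than $2m$ instructions such that:*

1. *the sets $C_i$ make $\mathcal J_x$ a junction tree for $\mathcal F$;*
2. *$x$ agrees with $(C_i,c_i)$ for every vertex $i$ of $\mathcal J_x$;*
3. *if $i,i'$ are adjacent and $i\le\tau<i'$, then some signature $(A,a)$ crossing $\tau$ has $\partial A=C_i\cap C_{i'}$ and $x|_{\partial A}=a$.*

*Proof.* Grow a tree down from $T$, maintaining that $A_i\ne\emptyset$ and that $A_i[x]$ is a monomial of $v_i$. An additive instruction gets one child, a part containing this monomial. A multiplicative instruction gets all its non-constant parts as children. Every vertex $i$ then satisfies $x|_{\partial A_i}=a_i$.

The leaves are $m$ loads, one for each factor. No instruction occurs twice, since descendants are earlier and unrelated vertices have disjoint sets $A_i$. Splice out every vertex with exactly one child, and call the result $\mathcal J_x$. It has at most $2m-1$ vertices.

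For a load from $\Lambda$ let $C_i:=\sigma(\Lambda)$. For a multiplicative $i$ let $C_i$ be the union of the sets $\partial A_j$ over its non-constant parts $j$. In both cases $C_i$ and $c_i:=x|_{C_i}$ depend only on $i$. An instruction lying in no $\mathcal J_x$ gets $C_i:=\emptyset$. This gives item 2.

For a variable $v$, consider the smallest subtree connecting the leaves whose scopes contain $v$. The edge above a vertex $j$ lies in this subtree exactly when $v\in\partial A_j$. A vertex $i$ therefore lies in it exactly when $v\in C_i$. This gives item 1, and shows that the separator above $j$ is $\partial A_j$.

An edge from $i$ to its parent $i'$ comes from a path $i=j_0<\dots<j_r=i'$, in which each instruction is a part of the next and $j_0,\dots,j_{r-1}$ share a signature. Some step of this path has $j_p\le\tau<j_{p+1}$, which gives item 3. ∎

### 5.3 Epochs

The *epochs* are the intervals obtained by repeatedly halving $\{1,\dots,2^h\}$. Put $C_i:=\emptyset$ for $i>T$. For an epoch $u$ of length at least two, let $\mathcal M(u)$ be the set of partial labellings $(\partial A,a)$ such that $(A,a)$ crosses the last time in the first half of $u$. By Lemma 12,
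$$|\mathcal M(u)|\le 2^\rho/h.\tag{2}$$

The *epoch of an edge* of $\mathcal J_x$ is the smallest epoch $u$ containing both its ends. By Lemma 13, the separator of the edge is the domain of a member of $\mathcal M(u)$ with which $x$ agrees.

To obtain a plan we need only one good labelling.

**Lemma 14.** *Fix $x$. Suppose every epoch $u$ has a set $X_u\subseteq V$ such that:*

1. *$X_u\subseteq X_{u'}$ whenever $u'\subseteq u$;*
2. *each edge of $\mathcal J_x$ with epoch $u$ has at most $s$ separator variables outside $X_u$.*

*Then $D_s\le\max_i|X_{\{i\}}\cup C_i|$, where $i$ ranges over the vertices of $\mathcal J_x$.*

*Proof.* Fix an order on $V$. Let $u_0\supset\dots\supset u_h=\{i\}$ be the epochs containing a vertex $i$. Its list consists of $X_{u_0}$, then $X_{u_1}\setminus X_{u_0}$, and so on, ending with $C_i\setminus X_{u_h}$. Each of these sets is written in the fixed order. Two vertices in an epoch $u$ share the prefix that lists $X_u$, so this is an $s$-plan. ∎

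---

## 6 Boolean Variables

*Proof of Theorem 5.* For a time $i$, let $\mathcal M^*(i)$ be the union of $\mathcal M(u)$ over the $h$ epochs of length at least two that contain $i$. By (2) it has at most $2^\rho$ members.

A *configuration* consists of a time $i$, the pair $(C_i,c_i)$, and $r\ge0$ distinct members of $\mathcal M^*(i)$. Let $U$ be the union of all their domains, including $C_i$. Call the configuration *large* if $|U|>h+2+r\rho$.

A uniformly random $x$ agrees with every partial labelling of a configuration with probability at most $2^{-|U|}$. The probability that it does so for some large configuration is hence at most
$$2^h\sum_{r\ge0}\frac{2^{r\rho}}{r!}\,2^{-h-2-r\rho}=\frac e4<1.$$
Fix an $x$ for which this does not happen.

We construct the sets $X_u$ from the longest epoch downwards. Initialise $X_u$ to the set of the parent epoch, or to $\emptyset$ if there is none. If $u$ has length at least two then, while $x$ agrees with some $(B,a)\in\mathcal M(u)$ having $|B\setminus X_u|>s$, add $B$ to $X_u$. Both conditions of Lemma 14 then hold.

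Let $i$ be a vertex of $\mathcal J_x$ and put $U:=X_{\{i\}}\cup C_i$. Suppose $r$ additions were made in the epochs containing $i$. Each contributed at least $s+1$ new variables, so $r\le|U|/(s+1)$. These $r$ partial labellings and $(C_i,c_i)$ form a configuration with which $x$ agrees. It is not large, so
$$|U|\le h+2+\frac{\rho}{s+1}\,|U|.$$
Rearranging and applying Lemma 14 gives the bound on $D_s$.

For $s=\lfloor(1+1/\varepsilon)\rho\rfloor$ this bound is at most $(1+\varepsilon)(h+2)$. Since $2^{h+2}\le8T$, Theorem 4 gives the stated time and space. ∎

---

As an application we identify the classes of graphs that admit a uniform polynomial time bound within a given polynomial space bound. Rambaud [15] proves that a class of graphs has bounded $k$-treedepth if and only if:

$(*)$ there is an $\ell$ such that, for every tree $Y$ on $k$ vertices, no graph in the class has as a minor the Cartesian product of $Y$ with the $\ell$-vertex path.

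For a graph $G$ and $q=2^b$, let $\mathcal F_{G,q}$ have a $q$-valued variable for each vertex and a factor for each edge.

**Corollary 15.** *Let $\mathcal G$ be a class of connected graphs with at least two edges. Let $k\ge1$ be an integer and $0<\delta\le1$. Then $(*)$ holds if and only if there is a $t$ such that, for each $G\in\mathcal G$, cancellative programs compute $\mathcal F_{G,q}$ in time $O_G(q^t)$ and space $O_G(q^{k-\delta})$.*

*Proof.* Suppose such programs exist, and run the proof above with $s+1=kb$. Every set in that proof is a union of groups of $b$ bits. It therefore yields a $(k-1)$-plan for $G$ of depth at most $k(h+2)/(kb-\rho)$. Letting $b\to\infty$ and using Theorem 10 gives $\mathrm{td}_k(G)\le tk/\delta$.

Conversely, take an optimal $(k-1)$-plan for $G$ and replace each variable by its $b$ bits. Theorem 4 gives time $O_G(q^{\mathrm{td}_k(G)})$ and space $O_G(q^{k-1})$. ∎

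---

## 7 Large Domains

The plan of Section 6 conditions on whole separators. We now condition on only as many bits of each group as the program has, in effect, already fixed.

*Proof of Theorem 6.* Let the groups be $V_1,\dots,V_d$, and write $x_j:=x|_{V_j}$. All the sets $\partial A$ and $C_i$ are unions of groups.

For an epoch $u$, let $\Omega_u$ be the set of $x$ such that $\mathcal J_x$ has a vertex in $u$. Summing over the epochs of any one length gives
$$\sum_u|\Omega_u|\le2m\,2^n.\tag{3}$$
Let $p_u(j,x)$ be the probability that a uniform member of $\Omega_u$ equals $x$ on $V_j$, given that it equals $x$ on $V_1,\dots,V_{j-1}$. If no member meets this condition, put $p_u(j,x):=2^{-|V_j|}$. For a union of groups $B$, put $p_u(B,x):=\prod_{V_j\subseteq B}p_u(j,x)$.

For any labelling $a$ of such a $B$ and any $\eta>0$ we have
$$\big|\{x\in\Omega_u:\ x|_B=a,\ p_u(B,x)<\eta\}\big|\le\eta\,|\Omega_u|.\tag{4}$$
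To see this, note that $1/|\Omega_u|=p_u(B,x)\,p_u(V\setminus B,x)$ for $x\in\Omega_u$. Also, the sum of $p_u(V\setminus B,x)$ over all $x$ with $x|_B=a$ is 1, as is seen by summing out the groups from last to first.

Put $K:=d(h+1)$ and define
$$\gamma_u(j,x):=\max_{u'\supseteq u}2^{|V_j|}p_{u'}(j,x),\qquad g_i(j,x):=\max\{1,\ \gamma_{\{i\}}(j,x)/K\}.$$
For the longest epoch, $\Omega_u$ contains every labelling. Hence $1\le\gamma_u(j,x)\le2^{|V_j|}$ for all $u$.

**Choosing a labelling.** We claim that some $x$ has all three of the following properties.

- (a) For every edge of $\mathcal J_x$, with separator $B$ and epoch $u$, we have $p_u(B,x)\ge2^{-\rho}/(8m)$.
- (b) For every vertex $i$ of $\mathcal J_x$, we have $p_{\{i\}}(C_i,x)\ge1/(8m)$.
- (c) For every time $i$, we have $\prod_jg_i(j,x)\le2^{h+4}$.

Choose $x$ uniformly. By (2), (3) and (4), property (a) fails with probability at most $h\cdot2m\cdot(2^\rho/h)\cdot2^{-\rho}/(8m)=1/4$. By (3) and (4), property (b) fails with probability at most $1/4$.

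For (c), note that $g_i(j,x)$ depends only on $x_1,\dots,x_j$. Given $x_1,\dots,x_{j-1}$, each of the $h+1$ quantities in the maximum defining $\gamma_{\{i\}}(j,x)$ has expectation 1. So $g_i(j,x)$ has conditional expectation at most $1+1/d$, and the product in (c) has expectation at most $e$. By Markov's inequality and a union bound over $i$, property (c) fails with probability at most $e/16$. This proves the claim, and we fix such an $x$.

**Constructing the plan.** Let $\ell_u(j):=|V_j|-\log\gamma_u(j,x)$. This is non-negative, is at most $\log(1/p_u(j,x))$, and does not increase as $u$ shrinks. Order each group, and let $X_u$ contain all of $V_j$ except its last
$$\min\big\{|V_j|,\ \lfloor\ell_u(j)/(1-\varepsilon)\rfloor\big\}$$
variables. Condition 1 of Lemma 14 holds. Moreover, every union of groups $B$ satisfies
$$|B\setminus X_u|\le\frac{\log(1/p_u(B,x))}{1-\varepsilon}.\tag{5}$$
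Together with (a), this gives condition 2.

It remains to bound the depth. We have $\varepsilon|V_j|\ge\varepsilon b=\log K+1$. So whenever $X_{\{i\}}$ meets $V_j$,
$$|X_{\{i\}}\cap V_j|\le|V_j|-\frac{\ell_{\{i\}}(j)}{1-\varepsilon}+1\le\frac{\log\gamma_{\{i\}}(j,x)-\varepsilon|V_j|+1}{1-\varepsilon}\le\frac{\log g_i(j,x)}{1-\varepsilon}.$$
Since every $g_i(j,x)$ is at least 1, property (c) gives $|X_{\{i\}}|\le(h+4)/(1-\varepsilon)$. By (b) and (5), each vertex $i$ has $|C_i\setminus X_{\{i\}}|\le(3+\log m)/(1-\varepsilon)$. Lemma 14 completes the proof. ∎

---

## 8 Separations

### 8.1 Conditioning on Hamming Balls

A plan divides the labellings into subcubes. We now beat every plan by dividing them into Hamming balls, a device used for satisfiability in [18].

*Proof of Theorem 7.* Choose a rational $0<\gamma\le1/4$ with $H(\gamma)+\gamma<1/(2c)$, and an integer $\beta\ge5$ with $\gamma\log(\beta/\gamma)\ge4$. Let $k$ be large and even, with $\gamma k$ an integer. Let $Q$ be a set of $N:=\beta k$ variables, and put
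$$T:=2^{N+k},\qquad S:=2^{k/(2c)},\qquad\varepsilon:=1/(\beta+1).$$

**The factorisation.** There are $\beta+1$ partitions of $Q$ into $k$ blocks of size $\beta$ such that every $2k$-subset of $Q$ meets more than $k/2$ blocks of at least one of them. Indeed, a random partition fails for a given subset with probability at most $2^k2^{-2k}$. So $\beta+1$ independent partitions all fail for it with probability at most $2^{-N-k}$, and there are at most $2^N$ subsets.

For each partition create $N$ *branches*. A branch has its own variables $z_1,\dots,z_{4k}$ and a factor on each pair of them. For each $j\le k$ it also has a *link* factor, whose scope is $z_j$ together with the $j$-th block. Finally, put a factor on each pair in $Q$. Both $n$ and $m$ are polynomial in $k$.

**The program.** A Hamming ball of radius $\gamma k$ in $\{0,1\}^Q$ has at least $(\beta/\gamma)^{\gamma k}\ge2^{4k}$ points. Hence $N2^{N-4k}$ random balls miss a given point with probability at most $e^{-N}$, and some such family covers the cube. Assign each labelling of $Q$ to one ball containing it. We process the balls in turn.

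For a ball with centre $y^0$, consider each branch and each $P\subseteq\{1,\dots,k\}$ with $|P|\le\gamma k$. Multiply the pair factors of the branch by its links $j\notin P$, with $Q$ labelled by $y^0$. Store the marginal of this product onto $\{z_j:j\in P\}$. Up to factors polynomial in $k$, these tables take space $2^{(H(\gamma)+\gamma)k}$, and time $2^{(H(\gamma)+4)k}$ per ball.

Now take each $y$ assigned to the ball. For each branch let $P$ index the blocks on which $y$ differs from $y^0$. Multiply the stored table for $P$ by the links $j\in P$ evaluated at $y$, and sum out the remaining $z_j$. This is the total contribution of that branch at $y$. Multiply these contributions by the pair factors of $Q$, and add the result to the output.

The output is $Z$ and the total time is $2^{N+H(\gamma)k}\,\mathrm{poly}(k)$. For large $k$ the time is at most $T$ and the space is at most $S$.

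**The plans.** Take an $s$-plan with $2^s\le S^c$, so $s\le k/2$. The clique $Q$ lies in a vertex $C$. Let $X$ be the prefix of $L_C$ of length $N-2k$. Since $|Q\setminus X|\ge2k$, some partition has more than $k/2$ blocks meeting $Q\setminus X$. Since $|X|<N$, one of its branches has none of its own variables in $X$. Those $4k$ variables form a clique, and so lie in a vertex $C'$.

The links give more than $k/2$ disjoint edges of the graph between $Q\setminus X$ and this branch. Each separator on the path from $C$ to $C'$ contains an end of each of these edges, and so has more than $s$ variables outside $X$.

Consequently, if a list on this path begins with $X$, its common prefix with the next list must extend beyond $X$. By induction $L_{C'}$ begins with $X$. It also contains the $4k$ variables of the branch, so the depth is at least $N+2k=(1+\varepsilon)\log T$. ∎

### 8.2 The Power of Cancellation

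*Proof of Theorem 8.* Let $n$ be a large multiple of 20. A given $(n/2)$-subset of $V$ has a union of size at most $0.55n$ with at most
$$\sum_{i\le n/20}\binom{n/2}{i}^2\le2^{H(0.1)n}<2^{0.47n}$$
such subsets. We can therefore greedily choose $2^{n/2}$ subsets of size $n/2$, any two of which have a union of size greater than $0.55n$. Take a factor on each, and one more factor with scope $V$. On the junction tree with one vertex, ARCH-2 takes time $O\big(n2^n+\sum_\Lambda|\sigma(\Lambda)|2^{|\sigma(\Lambda)|}\big)=O(n2^n)$ by [1].

In a monotone program every value is a non-zero polynomial with non-negative coefficients. Lemma 11 and the construction in Lemma 13 hence remain valid with operands in place of parts. Each tree $\mathcal J_x$ is now binary, and has $m-2=2^{n/2}-1$ internal vertices other than its root.

Such a vertex $i$ divides $\mathcal F$ into three non-empty sets: those below its two children, and the rest. The set $C_i$ contains every variable occurring in two of them. One of the three contains the factor with scope $V$, so $C_i$ contains all scopes in the other two. Hence $|C_i|>0.55n$.

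Since $x$ must agree with $(C_i,c_i)$, one instruction can be such a vertex for at most a fraction $2^{-0.55n}$ of the labellings $x$. Averaging over $x$ gives $T\ge(2^{n/2}-1)2^{0.55n}$. ∎

---

## 9 Conclusion

We have shown that conditioning and message passing together come within a polynomial of every cancellative program, in time and space at once and on every factorisation. The tradeoff is described by $k$-treedepth. For large domains the exponents match asymptotically, while for boolean variables some loss is unavoidable. Two questions remain open: how fast the space exponent in Theorem 5 must grow as $\varepsilon\to0$, and whether a near-optimal plan can be found within the time and space needed to run it.

## References

[1] S. Pasteris. A time and space efficient junction tree architecture. arXiv preprint, 2013.

[2] G. R. Shafer and P. P. Shenoy. Probability propagation. *Annals of Mathematics and Artificial Intelligence* 2, 1990.

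[3] F. V. Jensen, S. Lauritzen and K. Olesen. Bayesian updating in recursive graphical models by local computation. *Computational Statistics Quarterly* 4, 1990.

[4] A. Darwiche. Any-space probabilistic inference. *UAI*, 2000.

[5] R. Dechter and Y. El Fattah. Topological parameters for time-space tradeoff. *Artificial Intelligence* 125, 2001.

[6] S. Chen, T. Lou, P. Papakonstantinou and B. Tang. Width-parameterized SAT: time-space tradeoffs. arXiv:1108.2385, 2011.

[7] D. Cociorva et al. Space-time trade-off optimization for a class of electronic structure calculations. *PLDI*, 2002.

[8] C. Huang et al. Classical simulation of quantum supremacy circuits. arXiv:2005.06787, 2020.

[9] K. Deeds, T. C. Merkl, R. Pichler and D. Suciu. The space-time complexity of sum-product queries. arXiv:2509.11920, 2025.

[10] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29, 1982.

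[11] B. Komarath, A. Pandey and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *Algorithmica* 85, 2023.

[12] V. Arvind, P. S. Joglekar and S. Srinivasan. On lower bounds for constant width arithmetic circuits. *ISAAC*, 2009.

[13] B. Komarath and R. Narayanan. Monotone bounded-width algebraic branching program complexity of coloured graph isomorphism polynomials. arXiv:2612.09744, 2026.

[14] P. Beame, C. Beck and R. Impagliazzo. Time-space tradeoffs in resolution: superpolynomial lower bounds for superlinear space. *STOC*, 2012.

[15] C. Rambaud. Excluding a rectangular grid. arXiv:2501.11617, 2025.

[16] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[17] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A* 43, 1986.

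[18] E. Dantsin et al. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. *Theoretical Computer Science* 289, 2002.
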